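# Sharp Asymptotic Tradeoffs Between Rate, Cooperation, and Risk for Distributed Regression on a Path of Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regression by $n$ sensors that hold one sample each, exchange bits along a path, and report to a fusion center that knows their locations. Assuming only a finite second moment, we give a universal block scheme that keeps the MSE guarantee of Fernandes, Raginsky, and Coleman. It lowers their rate gap from 0.754 to at most 1/2 bit, and it replaces their $O(\log^{3/2}n)$ analog messages per sensor by an arbitrarily slowly growing number of bits. We then consider uniform locations, periodic Sobolev smoothness $\beta>d/2$, and nondegenerate noise of unknown law. Let $N_n$ be the number of coefficients in Pinsker's filter. At every fixed rate, we find the exact local minimax constant when the intersensor budget per sensor diverges but is $o(N_n)$. For Gaussian noise, neither end of this range can be extended. At a vanishing rate $\rho_n\gg N_n/n$ and with constant noise variance, $(\frac12+o(1))N_n\log(1/\rho_n)$ intersensor bits per sensor are necessary and sufficient to match the centralized risk. The lower bounds allow arbitrary interaction.**

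***Index Terms*—Channel simulation, distributed estimation, in-network computation, nonparametric regression, Pinsker's constant, sensor networks, unbiased quantization.**

## I. Introduction

Suppose that probes scattered over a field measure soil moisture, and that a distant fusion center (FC) must draw a map from their reports. Each probe can spend its battery on transmissions to the FC or on cheaper exchanges with other probes. A designer needs to know how much accuracy each kind of transmission buys.

Fernandes, Raginsky, and Coleman [1] formulated this question for nonparametric regression. They assumed continuous densities and sub-Gaussian measurements. At quantization distortion $\varepsilon$, their Theorems 4.3 and 5.1 give

$$R_n\le R_{Y|X}(\varepsilon)+0.754+o(1),\qquad C_n=O\Big(\sqrt{\log^3 n/\varepsilon}\Big),\qquad \mathrm{MSE}\le \frac{(K_3+\varepsilon)L_n}{n}+\Gamma_n .\tag{1}$$

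Here $R_n$ counts bits per sensor sent to the FC, $C_n$ counts analog messages per sensor inside the network, and $R_{Y|X}$ is the conditional rate-distortion function. The constant $K_3$ depends on the sub-Gaussian parameters. The quantities $L_n$ and $\Gamma_n$ are recalled in Section V.

We improve (1) and prove matching converses. There are three contributions:

- **a cheaper universal scheme**: a finite second moment suffices, the rate gap is at most 1/2 bit, and any diverging number of intersensor bits per sensor is enough;
- **exact optimality**: in the Sobolev setting of Section VI, no protocol has a better local minimax constant at the same rate, even with a polynomially large intersensor budget $o(n^{d/(2\beta+d)})$;
- **the exact cost of aggregation**: in the same setting, with constant noise variance, we find to first order the intersensor traffic needed to match the centralized risk at a vanishing rate.

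Section II fixes the model, and Section III summarizes the results. Sections IV and V treat coding and estimation. Section VI states the minimax theorems, and Section VII lists limitations. Appendix A concerns the rate-distortion function that we use. Appendix B contains the proofs.

### A. Related Work

The scheme of [1] rests on the dithered quantizers of Ziv [2] and Zamir and Feder [3]. Later work determined minimax risks for distributed function estimation up to constant or logarithmic factors [4]–[7]. Yuan, Guo, and Huang [8] cover, up to logarithms, all sample sizes per terminal, including a single sample. These results give neither exact constants nor a separate price for intersensor traffic. Zhu and Lafferty [9] found an exact constant for one encoder that sees all the data in Gaussian white noise.

Jiang, Gao, and Cai [10] solved the scalar one-bit unbiased coding problem for a given source and for a Gaussian location family. The Gaussian case of our rate function coincides with the rate-distortion function for source-uncorrelated errors [11]. Our converse does not assume that the protocol is unbiased.

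Sun and Goyal [12] studied intersensor messages in quantizer design. Quan and Lin [13] bounded the order of the memory needed for one-pass regression. Logarithmic costs for accumulating sums appear in in-network computation [14] and in the streaming coin problem [15], [16]. Our multiscale lower bound adapts the round-by-round information accounting of [15], [16]. It applies to regression with two-way traffic and an uplink at every sensor, and it gives the leading constant.

We also borrow the following tools:

- exact channel simulation [17];
- Pinsker's filter and its local form [18], [19];
- the van Trees method [20], as applied to communication protocols in [21], [22];
- the classical device of cutting a path at lightly used links (cf. [23]).

The $\frac12\log k$ loss in Appendix B-E is the phenomenon found for channel simulation in [24], [25].

## II. Problem Formulation

### A. Sensor Data Model

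The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with law $P$ on $[0,1]^d\times\mathbb R$, and $\mathbb EY^2<\infty$. Any compact domain can be rescaled into this cube. Put

$$\eta(x)=\mathbb E[Y|X=x],\qquad Z=Y-\eta(X),\qquad \sigma^2=\mathbb EZ^2 .$$

The FC knows $\boldsymbol X=(X_i)$ and the marginal $P_X$. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the norm of $L^2(P_X)$.

### B. Communication Setup

Sensors $i$ and $i+1$ are joined by a link. A protocol is a fixed finite list of slots. In each slot, a specified sensor sends one word of a prefix-free binary code to a specified neighbor or to the FC. Words sent to the FC are called *uplink* words. A code may consist of the empty word alone. All randomness $U$ is independent of the data and known to the FC.

1) *Our schemes* obey the restrictions of [1]. Sensor $i$ knows its own sample, a dither $U_i$ shared with the FC, and the words it has received. There is one forward pass and no feedback.

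2) *Our lower bounds* allow more. A word may depend on the sender's measurement, on $(\boldsymbol X,U)$, on all earlier uplink words, and on earlier words on the sender's links. There may be any number of slots in either direction. Feedback from the FC is therefore free.

The code of a slot must be determined by $(\boldsymbol X,U)$, the earlier uplink words, and, for an intersensor slot, the earlier words on the same link. Thus silence carries no free information.

### C. Performance Measures

Let $nR_n$ be the expected number of uplink bits, and let $nC_n$ be the expected number of intersensor *bits*. An upper bound on bits is also an upper bound on the messages counted in [1]. The FC outputs $\hat f_n$, and $\mathrm{MSE}=\mathbb E\|\hat f_n-\eta\|^2$.

## III. Outline of the Approach and Summary of Results

Regression averages many measurements, so compression errors cancel when they have mean zero. We therefore use the *unbiased conditional rate-distortion function*

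$$R^{\rm u}_P(\varepsilon)=\inf\big\{I(Y;W|X):\ \mathbb E[W|X,Y]=Y,\ \mathbb E(W-Y)^2\le\varepsilon\big\}$$

and its inverse $\varepsilon^{\rm u}(R)=\inf\{\varepsilon>0:R_P^{\rm u}(\varepsilon)\le R\}$. Appendix A shows that

$$R_{Y|X}(\varepsilon)\le R_P^{\rm u}(\varepsilon)\le\min\Big\{R_{Y|X}(\varepsilon)+\tfrac12,\ \tfrac12\log\big(1+\sigma^2/\varepsilon\big)\Big\}.\tag{2}$$

In our scheme, each short block of sensors describes its empirical distribution and then simulates a nearly optimal unbiased channel for that distribution. For any prescribed $c_n\to\infty$ and all large $n$, this replaces (1) by

$$R_n\le R_P^{\rm u}(\varepsilon)+o(1),\qquad C_n\le c_n,\qquad \mathrm{MSE}\le\frac{(\mathbb EY^2+\varepsilon)L_n}{n}+\Gamma_n .$$

Section VI shows when more cooperation helps. If $N_n$ coefficients are to be estimated, a stretch of $o(N_n)$ sensors observes nearly orthogonal features of $\eta$ and has nothing to average. Averaging over longer stretches requires about $N_n$ running totals to cross each link. The precision of these totals determines the cost of lowering the rate.

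## IV. Encoding and Decoding

Let $[y]_h$ be $y$ rounded at random to one of the two nearest multiples of $h$, with mean $y$. Integers are sent in the Elias code [26]. If the average of $\log(1+|m|)$ over the transmitted integers $m$ is $x$, their average length is at most $x+2\log(1+x)+2$.

We use the following result of Li and El Gamal [17, Definition 1 and proof of Theorem 1]. Let $\mu\ll\nu$. Let $W_1,W_2,\dots$ be i.i.d. from $\nu$, and let $T_1<T_2<\cdots$ be the points of an independent unit-rate Poisson process. The index $i^*$ minimizing $T_i/\frac{d\mu}{d\nu}(W_i)$ satisfies

$$W_{i^*}\sim\mu,\qquad \mathbb E\log i^*\le D(\mu\|\nu)+2.\tag{3}$$

Fix $\varepsilon>0$ and $c_n\to\infty$. Put $k=\min\{\lfloor\sqrt{c_n}\rfloor,n\}$, and let $h$ be the largest power of 2 not exceeding $1/\log k$. Take $n$ large enough that $h^2<\varepsilon/2$. Divide the path into blocks of between $k$ and $2k$ sensors. The last sensor of a block is its leader.

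1) Sensor $i$ forms $A_i=(\tilde X_i,\tilde Y_i)$, where $\tilde X_i$ is the dyadic cube of side $h$ containing $X_i$ and $\tilde Y_i=[Y_i]_h$. These records are relayed to the leader.

2) The leader sends their empirical distribution $\hat P$ to the FC. It first sends $\max_i|\tilde Y_i|/h$ in unary. It then sends the count of every possible record in that range.

3) For each possible $\hat P$, fix in advance an unbiased channel $V(\cdot|\tilde x,\tilde y)$. Under $\hat P$, it has distortion at most $\varepsilon-h^2$ and conditional information at most $R^{\rm u}_{\hat P}(\varepsilon-h^2)+1/k$. Let $\bar V(\cdot|\tilde x)$ be its conditional output law. The leader applies (3) with
$$\mu=\prod_iV(\cdot|A_i),\qquad \nu=\prod_i\bar V(\cdot|\tilde X_i),$$
using a fresh part of its dither, and sends $i^*$.

4) The FC knows $\nu$ and the dither. It reads the reconstructions $\hat Y_i$ of the block from $W_{i^*}$.

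### A. Analysis of Performance

*Theorem 4.1:* The scheme depends only on $n,d,\varepsilon$, and $c_n$. For every $P$ with $\mathbb EY^2<\infty$ and all large $n$, the following hold.

1) Given the data, the errors $\hat Y_i-Y_i$ are centered and uncorrelated, and their variances sum to at most $n\varepsilon$.
2) $C_n\le c_n$.
3) $R_n\le R^{\rm u}_P(\varepsilon)+o(1)\le R_{Y|X}(\varepsilon)+\frac12+o(1)$.

For any $\delta_n\to0$, the same bounds hold uniformly over data laws $P'$ with $dP'/dP\le1+\delta_n$.

The proof is in Appendix B-A.

## V. Estimation of the Regression Function

We first use the estimator of [1]. Let $\{\varphi_j\}_{j\ge0}$ be an orthonormal basis of $L^2(P_X)$ consisting of bounded functions, and let $\theta_j=\langle\eta,\varphi_j\rangle$. For a cutoff $J_n$, set

$$\hat f_n=\sum_{j\le J_n}\Big(\frac1n\sum_i\varphi_j(X_i)\hat Y_i\Big)\varphi_j,\qquad L_n=(J_n+1)\max_{j\le J_n}\|\varphi_j\|_\infty^2,\qquad\Gamma_n=\sum_{j>J_n}\theta_j^2 .$$

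### A. Analysis of Performance

*Theorem 5.1:* Under the hypotheses of Theorem 4.1,
$$\mathrm{MSE}\le\frac{(\mathbb EY^2+\varepsilon)L_n}{n}+\Gamma_n .$$

The proof is in Appendix B-B. Under the assumptions of [1], $\mathbb EY^2$ is bounded in terms of the sub-Gaussian parameters, so we recover the MSE bound in (1).

## VI. Minimax Optimality

From now on, $X$ is uniform on $[0,1]^d$. We use the orthonormal basis
$$\varphi_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x),\qquad j\in\mathbb Z^d,$$
which satisfies $\varphi_j^2+\varphi_{-j}^2=2$. Fix $\beta>d/2$ and $Q>0$. Put $a_j=(1+|j|)^\beta$ and $\|f\|_\beta^2=\sum_ja_j^2\langle f,\varphi_j\rangle^2$.

For $t>0$, let $\kappa$ solve $t\sum_j(a_j/\kappa-a_j^2)_+=Q$. Pinsker's weights, risk, and dimension are

$$\ell_j=(1-\kappa a_j)_+,\qquad \Pi(t)=t\sum_j\ell_j,\qquad N(t)=\#\{j:\ell_j>0\}.$$

Let $\omega_d$ be the volume of the unit ball. Comparison with integrals gives, as $t\to0$,

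$$N(t)\sim\omega_d\Big(\frac{Q(\beta+d)(2\beta+d)}{t\,\omega_d\,d\,\beta}\Big)^{\frac d{2\beta+d}},\qquad \Pi(t)\sim\frac{\beta\,tN(t)}{\beta+d}.\tag{4}$$

Fix a law $P_0$ with uniform $X$ and finite second moment. The symbols $\eta_0,Z,\sigma^2,R^{\rm u}$, and $\varepsilon^{\rm u}$ now refer to $P_0$. We assume

$$\|\eta_0\|_\beta<\infty,\qquad \operatorname*{ess\,inf}_x\ \mathbb E_0\big[|Z|\,\big|\,X=x\big]>0.\tag{5}$$

The second condition holds for every nondegenerate additive noise. It also permits noise that depends on the location.

Let $\mathcal P_n$ consist of the laws $P$ with uniform $X$ such that

$$|dP/dP_0-1|\le1/\log n,\qquad\|\eta_P-\eta_0\|_\beta^2\le Q .$$

The *local minimax risk* $\mathcal M_n(R,c)$ is the infimum of $\sup_{\mathcal P_n}\mathrm{MSE}$ over all protocols and estimators with $R_n\le R$ and $C_n\le c$ throughout $\mathcal P_n$. Without constraints, this risk is asymptotic to $\Pi(\sigma^2/n)$, as our proofs also show. Write $N_n=N(\sigma^2/n)\asymp n^{d/(2\beta+d)}$.

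### A. Fixed Rate

*Theorem 6.1:* Assume (5), and fix $R>0$.

1) If $c_n\to\infty$ and $c_n=o(N_n)$, then
$$\mathcal M_n(R,c_n)\sim\Pi\Big(\frac{\sigma^2+\varepsilon^{\rm u}(R)}n\Big).$$
2) If $c_n/N_n\to\infty$, then $\mathcal M_n(R,c_n)\sim\Pi(\sigma^2/n)$.
3) If $Z$ is Gaussian and independent of $X$ under $P_0$, then for every constant $c$,
$$\liminf_{n\to\infty}\frac{\mathcal M_n(R,c)}{\Pi\big((\sigma^2+\varepsilon^{\rm u}(R))/n\big)}>1 .$$

The proof is in Appendices B-C to B-E.

Part 1 is attained by the encoder of Section IV, together with a pilot sample of negligible cost. For each fixed $\varepsilon$, that one encoder lies on the optimal curve for every $P_0$ satisfying (5). Only the FC's filter uses $\beta$, $Q$, and $\sigma^2$.

For Gaussian noise, $\sigma^2+\varepsilon^{\rm u}(R)=\sigma^2/(1-2^{-2R})$. In the range of part 1, one bit per sensor is thus worth three quarters of the uncompressed sample. Parts 2 and 3 show that both ends of this range are sharp for Gaussian noise.

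### B. Vanishing Rate

*Theorem 6.2:* Assume (5). Let $\rho_n\to0$ and $n\rho_n/N_n\to\infty$, and put
$$c_n^*=\tfrac12N_n\log(1/\rho_n).$$

1) If $\liminf c_n/c_n^*>1$, then $\mathcal M_n(\rho_n,c_n)\sim\Pi(\sigma^2/n)$.
2) If $\limsup c_n/c_n^*<1$ and $\operatorname{Var}(Y|X)$ is constant under $P_0$, then
$$\liminf_{n\to\infty}\frac{\mathcal M_n(\rho_n,c_n)}{\Pi(\sigma^2/n)}>1 .$$

The proof is in Appendices B-C to B-F. The scheme for part 1 uses one forward pass, with the sensors told which frequencies to keep. Under the variance condition of part 2, interaction therefore cannot reduce the leading constant.

## VII. Summary and Future Directions

Table I compares the universal scheme with that of [1].

TABLE I

| | [1] | This paper |
|---|---|---|
| Data | sub-Gaussian, continuous densities | $\mathbb EY^2<\infty$ |
| Limiting rate bound | $R_{Y\mid X}(\varepsilon)+0.754$ | $R^{\rm u}(\varepsilon)\le R_{Y\mid X}(\varepsilon)+0.5$ |
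| Intersensor cost | $O(\log^{3/2}n)$ analog messages | any $c_n\to\infty$ bits |
| Optimality | order of the MSE | exact constant (Theorem 6.1) |
| Quantizer | scalar | block |

The last row is a cost. Our blocks may grow arbitrarily slowly, but the leader's search is heavier than scalar quantization, and we do not bound its running time.

Our converses count intersensor bits rather than analog messages. They also let the noise law vary near $P_0$, so they do not address a noise law known exactly. At a fixed rate, the exact constants for bounded $c_n$ and for $c_n\asymp N_n$ remain open.

## Appendix A: The Unbiased Conditional Rate-Distortion Function

The first inequality in (2) is immediate. For the others, let $G\sim\mathcal N(0,\varepsilon)$ be independent of everything else. Then $Y+G$ is feasible, and $I(Y;Y+G|X)\le\frac12\log(1+\sigma^2/\varepsilon)$. As in [2], [3], every $W$ with $\mathbb E(Y-W)^2\le\varepsilon$ satisfies

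$$I(Y;Y+G|X)\le I(Y;W|X)+h(Y-W+G)-h(G)\le I(Y;W|X)+\tfrac12,$$

where $h(\cdot)$ is differential entropy. This proves (2).

Mixing channels shows that $R^{\rm u}$ is convex. It is also positive when $\sigma>0$. To see this, take a feasible $W$, and compare the law of $(X,Y,W)$ with the law that makes $Y$ and $W$ conditionally independent given $X$. The function $\operatorname{sgn}(Z)(W-\eta(X))$ has mean $\mathbb E|Z|$ under the first law and mean 0 under the second. Its second moment is at most $\sigma^2+\varepsilon$ under both. Cauchy–Schwarz and the bound of squared Hellinger distance by divergence give

$$(\mathbb E|Z|)^2\le4(\sigma^2+\varepsilon)\,I(Y;W|X).$$

Since $R^{\rm u}(\varepsilon)\to0$ as $\varepsilon\to\infty$, it follows that $R^{\rm u}$ is continuous and strictly decreasing on $(0,\infty)$ when $\sigma>0$. Its supporting lines have negative slope.

Finally, for feasible $W$, the variable $\frac{\sigma^2}{\sigma^2+\varepsilon}(W-\eta(X))$ estimates $Z$ with mean square error at most $\frac{\sigma^2\varepsilon}{\sigma^2+\varepsilon}$. If $Z$ is Gaussian and independent of $X$, the Gaussian rate-distortion formula and (2) give $R^{\rm u}(\varepsilon)=\frac12\log(1+\sigma^2/\varepsilon)$.

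## Appendix B: Proofs

### A. Proof of Theorem 4.1

Given the data and the records, (3) shows that the $\hat Y_i-\tilde Y_i$ are independent and centered, with total variance at most $n(\varepsilon-h^2)$. Given the data, the rounding errors are independent, centered, and bounded by $h$. This proves part 1.

A link carries at most $2k$ records, each of expected length $O(\log(1/h))$. Hence $C_n=O(k\log\log k)=o(c_n)$, which proves part 2.

In each block, $\mathbb E\max_i|\tilde Y_i|=O(\sqrt k)$. Describing $\hat P$ therefore costs $O(h^{-d-1}\sqrt k\log k)=o(k)$ bits. In step 3, $D(\mu\|\nu)$ is the block length times the conditional information of $V$ under $\hat P$. By (3), part 3 follows once we show

$$\limsup_n\mathbb ER^{\rm u}_{\hat P}(\varepsilon-h^2)\le R^{\rm u}_P(\varepsilon).\tag{6}$$

Fix $\gamma>0$. By continuity, there is an unbiased $W$ under $P$ with distortion strictly below $\varepsilon$ and $I(Y;W|X)\le R_P^{\rm u}(\varepsilon)+\gamma$. Adding a little independent Gaussian noise preserves these properties and makes $I(X;W)$ finite.

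Generate $A=(\tilde X,\tilde Y)$ independently of $W$ given $(X,Y)$. With $G$ an independent standard normal variable, put

$$W'=W+\big(\tilde Y-\mathbb E[Y|A]+\sqrt h\,G\big).$$

Then $\mathbb E[W'|A]=\tilde Y$, and

$$\operatorname{Var}(W'|A)\le\mathbb E[(W-Y)^2|A]+h^2+h.\tag{7}$$

Because $|\tilde Y-\mathbb E[Y|A]|\le h$, the bracketed term in $W'$ carries at most $\frac12\log(1+h)$ bits. By the chain rule and data processing,

$$I(\tilde Y;W'|\tilde X)\le I(Y;W|X)+I(X;W)-I(\tilde X;W)+\tfrac12\log(1+h).\tag{8}$$

The dyadic partitions generate the Borel sets, so $I(\tilde X;W)\to I(X;W)$.

Let $\iota(A)\ge0$ be the divergence between the laws of $W'$ given $A$ and given $\tilde X$. Its mean under $P$ is the left side of (8).

The variables in (7) are uniformly integrable as $h$ varies. By the weak law for uniformly integrable arrays, their block average is at most $\varepsilon-h^2$ with probability tending to one. On that event, the channel $A\to W'$ is feasible for $\hat P$. Mutual information is the minimum of the average divergence over reference laws. Hence $R^{\rm u}_{\hat P}(\varepsilon-h^2)$ is at most the block average of $\iota(A_i)$ on this event.

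Off this event, use the bound $\frac12\log(1+2\mathbb E_{\hat P}\tilde Y^2/\varepsilon)$ from (2). It is bounded in $L^2$, so it contributes $o(1)$. Letting $\gamma\to0$ proves (6).

Under $P'$, keep the same channel. Expectations of nonnegative functions of one sample grow by a factor of at most $1+\delta_n$. Every estimate above is therefore uniform in $P'$. ∎

### B. Proof of Theorem 5.1

The error in the $j$th coefficient is

$$\Big(\frac1n\sum_i\varphi_j(X_i)Y_i-\theta_j\Big)+\frac1n\sum_i\varphi_j(X_i)(\hat Y_i-Y_i).$$

By Theorem 4.1, the two terms are orthogonal. Their mean squares are at most $\|\varphi_j\|_\infty^2\mathbb EY^2/n$ and $\|\varphi_j\|_\infty^2\varepsilon/n$. Parseval's identity finishes the proof. ∎

### C. Upper Bounds in Theorems 6.1 and 6.2

For $t\asymp1/n$, write $\mathcal J=\{j:\ell_j>0\}$ and $N=|\mathcal J|$. We use

$$\sum\ell_j^2\asymp\sum\ell_j\asymp N,\qquad \kappa^2Q=t\sum\ell_j(1-\ell_j)\asymp N/n .$$

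All estimates in this subsection are uniform over $\mathcal P_n$.

*Step functions.* Divide $[0,1]^d$ into congruent cubic cells, whose number divided by $N$ tends to infinity. A bar on a function denotes averaging over cells. The frequencies in $\mathcal J$ are $O(N^{1/d})$. The Lipschitz and Poincaré inequalities therefore give

$$\max_{j\in\mathcal J}\|\varphi_j-\bar\varphi_j\|_\infty=o(1),\qquad\|g-\bar g\|=o(\|g\|)\tag{9}$$

uniformly for $g$ in the span of $\{\varphi_j\}_{j\in\mathcal J}$. Hence the Gram matrix $\mathsf G$ of the $\bar\varphi_j$ is $\mathrm{Id}+o(1)$ in operator norm. The step functions $\psi=\mathsf G^{-1}\bar\varphi$ satisfy, for $j,l\in\mathcal J$,

$$\langle\psi_j,\varphi_l\rangle=\mathbf 1_{\{j=l\}},\qquad\Big\|\sum_ju_j(\psi_j-\varphi_j)\Big\|=o(|u|),\qquad\sup_x\sum_j(\psi_j-\varphi_j)^2(x)=o(N).\tag{10}$$

The choice $\psi=\varphi$ also satisfies (10).

*Pilot.* The first $\lceil\log n\rceil$ sensors send $[Y_i]_1$, using $O(\log n)$ bits in all. Let $\tilde f$ be their projection estimate on the $\lfloor\sqrt{\log n}\rfloor$ lowest frequencies. The calculation in B-B gives $\mathbb E\|\tilde f-\eta\|^2\to0$. Sums over $i$ below run over the remaining $n'$ sensors.

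*Lemma B.1:* Let $\varepsilon\ge0$ and $t=(\sigma^2+\varepsilon)/n$, and assume (10). Suppose that, from the remaining sensors and their dithers alone, the FC obtains

$$\hat S_j=\sum_i\psi_j(X_i)Y_i+e_j,\qquad j\in\mathcal J .$$

Suppose that the $e_j$ are centered given the data and that $\sum\ell_j^2\mathbb Ee_j^2\le(\varepsilon+o(1))n\sum\ell_j^2$. Then the FC can achieve $\mathrm{MSE}\le(1+o(1))\Pi(t)$.

*Proof:* Put $\ell_j'=\min\{1,(1+1/\log n)\ell_j\}$ and

$$\hat\theta_j=\langle\psi_j,\tilde f\rangle+\frac1{n'}\Big(\hat S_j-\sum_i\psi_j(X_i)\tilde f(X_i)\Big),\qquad\hat f_n=\sum_{j\in\mathcal J}\ell_j'\hat\theta_j\varphi_j .$$

Given the pilot, $\hat\theta_j$ has mean $\theta_j'=\langle\psi_j,\eta\rangle$. By (10), $\sum\ell_j^2\psi_j^2(x)\sim\sum\ell_j^2$ uniformly in $x$. Also, $\mathbb E(Y-\tilde f(X))^2\le\sigma^2+o(1)$. So the total variance is at most $(1+o(1))t\sum\ell_j^2$.

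For the bias, (10) gives

$$\sum_{j\in\mathcal J}(\theta'_j-\theta_j)^2=o\Big(\sum_{j\notin\mathcal J}\theta_j^2\Big)=o(\kappa^2).\tag{11}$$

We have $1-\ell_j'\le\kappa a_j$, and $1-\ell_j'$ is eventually zero for each fixed $j$. Thus $\eta-\eta_0$ contributes at most $\kappa\sqrt Q$ to the norm of the bias. By dominated convergence, $\eta_0$ contributes $o(\kappa)$. The MSE is at most $(1+o(1))(t\sum\ell_j^2+\kappa^2Q)=(1+o(1))\Pi(t)$. ∎

*Theorem 6.1, part 1.* Take $\varepsilon>\varepsilon^{\rm u}(R)$, so that $R^{\rm u}(\varepsilon)<R$. Run the scheme of Section IV on the remaining sensors. By Theorem 4.1, both budgets hold for large $n$, and Lemma B.1 applies with $\psi=\varphi$ and $\hat S_j=\sum_i\varphi_j(X_i)\hat Y_i$. Let $\varepsilon\downarrow\varepsilon^{\rm u}(R)$.

*Theorem 6.2, part 1.* Put $\Lambda=1/\rho_n$ and $t=\sigma^2/n$, so that $N=N_n$. Choose $w\to\infty$ with $w^2\le\min\{\log\Lambda,\ n/(N\Lambda)\}$. Use the step functions $\psi_j$ on $\asymp wN$ cells. Divide the path into groups of $\asymp N$ sensors, and join the groups into segments of $\asymp w\Lambda$ groups. The largest segment length $m$ satisfies $m\asymp wN\Lambda=o(n)$.

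1) Within a group, the sensors pass forward a table holding the sum of the $[Y_i]_{1/w}$ in each cell.

2) The group's last sensor computes the $N$ sums $\sum_i\psi_j(X_i)[Y_i]_{1/w}$ from the table. It rounds them at random with step $\sqrt N/w$ and adds them to running totals. These totals are forwarded along the segment.

3) The segment's last sensor rounds the totals at random with step $\sqrt{N\Lambda}$ and sends them to the FC.

The FC adds the reports. Each rounding error is centered given the data and the earlier roundings. The three stages contribute $O(nN/w^2)$, $O(nN/w^2)$, and $O(nN/w)$ to $\sum_j\mathbb Ee_j^2$. So Lemma B.1 applies with $\varepsilon=0$.

It remains to count bits. A table has $O(wN)$ integer entries, whose absolute values have expected sum $O(wN)$. It costs $O(wN)=o(N\log\Lambda)$ bits.

A running total over $m'\le m$ sensors has the form $S_j=m'\theta_j'+\Delta_j$, where $\sum_j\mathbb E\Delta_j^2=O(mN)$. For $j\in\mathcal J$,

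$$\log\Big(1+\frac{|S_j|}{\sqrt m}\Big)\le\log\frac1{\kappa a_j}+\log\big(1+\sqrt n\,\kappa a_j|\theta'_j|\big)+\log\Big(1+\frac{|\Delta_j|}{\sqrt m}\Big).$$

Each term on the right has expected sum $O(N)$ over $\mathcal J$. For the first, compare with an integral. For the other two, use concavity, noting that (11) gives $\sum n\kappa^2a_j^2\theta_j'^2=O(N)$.

The integers forwarded in step 2 therefore have average logarithmic size at most $\frac12\log\Lambda+O(\log w)$. Those sent in step 3 have average logarithmic size $O(\log w)$. Hence

$$C_n\le\big(\tfrac12+o(1)\big)N\log\Lambda,\qquad R_n=O\Big(\frac{\log w}{w\Lambda}+\frac{\log n}n\Big)=o(\rho_n).$$

*Theorem 6.1, part 2.* Apply the preceding scheme with $\log(1/\rho_n)=\min\{c_n/N_n,\log\log n\}$. ∎

### D. Two Lemmas for the Lower Bounds

A *direction* is a pair $(b,r)$ in which $b$ is a positive trigonometric polynomial with $\|b\|=1$, the function $r(x,y)$ is bounded, and

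$$\mathbb E_0[r|X]=0,\qquad\mathbb E_0[Zr|X]=b(X).$$

For small $g$, the law $(1+g(x)r(x,y))\,dP_0$ has uniform $X$ and regression function $\eta_0+bg$. The first lemma finds a direction that is hard for every encoder.

*Lemma B.2:* Let $(X,Y)\sim P_0$.

1) Let $\varepsilon>0$ and $0<v<\sigma^2+\varepsilon$. There are a direction and $\lambda>0$ such that every jointly distributed random element $M$ satisfies
$$\mathbb E\big(\mathbb E[br|X,M]\big)^2\le1/v+\lambda\big(I(Y;M|X)-R^{\rm u}(\varepsilon)\big).$$
2) If $0<v<\sigma^2$, some direction has $\mathbb E(br)^2\le1/v$.
3) If $\operatorname{Var}(Y|X)=\sigma^2$, there are directions with $b=1$ and $r$ arbitrarily close to $Z/\sigma^2$ in $L^2(P_0)$.

*Proof:* Put $R=R^{\rm u}(\varepsilon)$ and $v_*=\sigma^2+\varepsilon$. By Appendix A, there is $\lambda>0$ such that $\varepsilon$ minimizes $\varepsilon'+\lambda R^{\rm u}(\varepsilon')$. For $f\in L^2(P_0)$, define

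$$\Phi(f)=\inf\big\{\mathbb EW^2+\lambda I(Y;W|X):\ \mathbb E[W|X,Y]=f\big\}.$$

Then $\Phi(Z)=v_*+\lambda R$. Mixing channels shows that $\Phi$ is convex. Taking $W$ to be $f$ plus standard Gaussian noise shows that $\Phi$ is bounded on bounded sets. It is therefore continuous and has a subgradient $2s_*$ at $Z$. Thus every square-integrable $W$ satisfies

$$\mathbb EW^2+\lambda I(Y;W|X)\ge v_*+\lambda R+2\mathbb E[s_*(W-Z)].$$

Put $s=s_*-\mathbb E[s_*|X]$ and $\alpha=\mathbb E[sZ]$. Take $W=\mathbb E[s|X,M]$, for which $\mathbb E[s_*W]=\mathbb EW^2$. We obtain

$$\mathbb E\big(\mathbb E[s|X,M]\big)^2\le2\alpha-v_*+\lambda\big(I(Y;M|X)-R\big).\tag{12}$$

A constant $M$ shows that $\alpha>0$. Also, $2\alpha-v_*\le\alpha^2/v_*$.

We now turn $s$ into a direction. Truncate and conditionally recenter $s$ to get a bounded $s_1$ close to $s$ in $L^2$. Put $a(X)=\mathbb E[Zs_1|X]$. By setting $s_1=0$ where $|a|$ is very large, we may assume that $a$ is bounded. Change the signs of both $s$ and $s_1$ where $a<0$. This makes $a\ge0$, does not decrease $\mathbb Ea$, and leaves the left side of (12) unchanged.

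By (5), the function

$$r_0=\frac{\operatorname{sgn}Z-\mathbb E[\operatorname{sgn}Z|X]}{\mathbb E[\,|Z|\,|X]}$$

is bounded, with $\mathbb E[r_0|X]=0$ and $\mathbb E[Zr_0|X]=1$. Choose a positive trigonometric polynomial $b$ with $b^2$ close to $a$ in $L^2$, and put

$$r=\big(s_1+(b^2-a)r_0\big)/b .$$

Then $\mathbb E[r|X]=0$ and $\mathbb E[Zr|X]=b$. For any $\gamma>0$, we can arrange that $br$ is within $\gamma$ of $s$ in $L^2$ and that $\|b\|^2\ge\alpha-\gamma$. Replacing $s$ by $br$ changes the left side of (12) by $O(\gamma)$, uniformly in $M$. Dividing both $b$ and $r$ by $\|b\|$ divides the inequality by $\|b\|^4$. For small $\gamma$, this proves part 1, with a rescaled $\lambda$.

Part 2 follows from the same approximation with $s=Z$ and $\alpha=\sigma^2$. For part 3, take a bounded, conditionally centered $s_1$ close to $Z/\sigma^2$. Then $a$ is bounded and close to 1 in $L^2$, so $r=s_1+(1-a)r_0$ works. ∎

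*The prior.* Fix a direction, $v>0$, and $0<Q'<Q$. In the rest of the paper, $\ell_j,\kappa,\mathcal J$, and $N$ correspond to $t=v/n$ and radius $Q'$. For $j\in\mathcal J$, put $\tau_j^2=t\ell_j/(1-\ell_j)$. Then

$$\sum a_j^2\tau_j^2=Q',\qquad\max_ja_j^2\tau_j^2\le t/\kappa^2=O(1/N).$$

Let $\theta_j=\tau_ju_j$, $g_\theta=\sum\theta_j\varphi_j$, and $p_\theta=1+g_\theta r$. Define

$$\vartheta(u)=\max\Big\{\|bg_\theta\|_\beta/\sqrt Q,\ |u|/(2\sqrt N)\Big\}.$$

Multiplication by $b$ is bounded in $\|\cdot\|_\beta$. Hence both entries of the maximum are $O(N^{-1/2})$-Lipschitz in $u$. Moreover, $\|b\varphi_j\|_\beta^2+\|b\varphi_{-j}\|_\beta^2\sim2a_j^2$ as $|j|\to\infty$. For standard Gaussian $u$, it follows that $\mathbb E\|bg_\theta\|_\beta^2\to Q'$. The Gaussian Poincaré inequality then gives

$$\vartheta(u)\to\vartheta_0=\max\{\sqrt{Q'/Q},\,1/2\}<1\quad\text{in probability}.$$

Let $\chi=\min\{1,(1-\vartheta)_+/(1-\vartheta_0)\}$. Give $u$ a density proportional to $\chi^2(u)e^{-|u|^2/2}$, and let $\pi$ be the resulting density of $\theta$. The Gaussian mean of $\chi^2$ tends to one.

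Choose $\alpha\in(0,1]$ with $(2-\alpha)\beta>d$. On the support of $\pi$,

$$\|g_\theta\|_\infty^2\le8N\sum\tau_j^2\le8Nt\sum_j(\kappa a_j)^{\alpha-2}=O(\kappa^\alpha).$$

This is polynomially small in $n$. So, for large $n$, every law $p_\theta\,dP_0$ in the support belongs to $\mathcal P_n$. Expectations below include $\theta\sim\pi$.

*Cutting the path.* Partition the path into intervals $B$. Let $T$ consist of all uplink words and all words on links between different intervals. Put

$$\mathcal T=\sigma(\theta,\boldsymbol X,U,T),\qquad\zeta_i=\frac{r}{p_\theta}(X_i,Y_i),\qquad\xi_i=\mathbb E[\zeta_i|\mathcal T].$$

The $\zeta_i$ are uniformly bounded. Given $(\theta,\boldsymbol X,U)$, they are independent and centered. Let $K(x)=\sum\ell_j\cos(2\pi j\cdot x)$, so that $K(x-x')=\sum\ell_j\varphi_j(x)\varphi_j(x')$. Define

$$F=\frac1{n\sum\ell_j^2}\sum_B\mathbb E\Big\|b\sum_{i\in B}K(\cdot-X_i)\xi_i\Big\|^2 .$$

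*Lemma B.3:* Uniformly over protocols, estimators, and partitions,

$$\sup_{\mathcal P_n}\mathrm{MSE}\ge\frac{t\,(\sum\ell_j)^2}{(1+o(1))\sum\ell_j+(vF-1)\sum\ell_j^2}.\tag{13}$$

If all intervals have length at most $k=o(N)$, then

$$F=\frac1n\sum_i\mathbb E\big[b(X_i)^2\xi_i^2\big]+o(1).\tag{14}$$

*Proof:* We may assume that the risk is finite. Let $\eta_\theta=\eta_0+bg_\theta$. The density $\pi$ is Lipschitz with compact support. Integrating by parts in $\theta_j$ and then conditioning on $\mathcal T$ gives

$$\mathbb E\Big[(\hat f_n-\eta_\theta)\Big(\partial_j\ln\pi+\sum_i\varphi_j(X_i)\xi_i\Big)\Big]=b\varphi_j .$$

Take the inner product with $\ell_jb\varphi_j$ and sum over $j$. The right side becomes $\sum\ell_j$. By Cauchy–Schwarz,

$$\Big(\sum\ell_j\Big)^2\le\mathbb E\|\hat f_n-\eta_\theta\|^2\ \Big(\mathbb E\Big\|b\sum_j\ell_j(\partial_j\ln\pi)\varphi_j\Big\|^2+\mathbb E\Big\|b\sum_iK(\cdot-X_i)\xi_i\Big\|^2\Big).\tag{15}$$

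There is no cross term, because $\mathbb E[\xi_i|\theta,\boldsymbol X]=0$.

We have $\partial_j\ln\pi=\tau_j^{-1}(-u_j+2\partial_{u_j}\chi/\chi)$ and $\ell_j^2/\tau_j^2=\ell_j(1-\ell_j)/t$. The part containing $u_j$ has mean square at most $(1+o(1))t^{-1}\sum\ell_j(1-\ell_j)$, by comparison with the Gaussian law. The part containing $\nabla\chi$ has mean square $O(1/(tN))$. So the prior term in (15) is at most $t^{-1}(\sum\ell_j(1-\ell_j)+o(N))$.

Fix $(\theta,\boldsymbol X,U)$. A value of $T$ occurs exactly when every interval, given the incoming words listed in that value, produces the listed outgoing words. This is a product event. The intervals are therefore conditionally independent given $\mathcal T$. For $i,l$ in different intervals,

$$\mathbb E[\xi_i\xi_l|\theta,\boldsymbol X]=\mathbb E[\zeta_i\zeta_l|\theta,\boldsymbol X]=0 .$$

The data term in (15) thus equals $nF\sum\ell_j^2$. This proves (13).

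For (14), let $H(x,x')=\langle bK(\cdot-x),bK(\cdot-x')\rangle$. For fixed $l$, the $l$th complex Fourier coefficient of $K^2$ is $\sum_j\ell_j\ell_{j+l}\sim\sum\ell_j^2$. Since $b^2$ is a trigonometric polynomial, $H(x,x)=(b(x)^2+o(1))\sum\ell_j^2$ uniformly in $x$. The diagonal terms of $F$ therefore give the right side of (14).

The kernel $H$ has rank at most $N$ and operator norm at most $\|b\|_\infty^2$. Hence $\iint H^2=O(N)$. For $i\in B$, conditional Jensen gives

$$\mathbb E\Big(\sum_{l\in B\setminus\{i\}}H(X_i,X_l)\xi_l\Big)^2\le\mathbb E\Big(\sum_{l\in B\setminus\{i\}}H(X_i,X_l)\zeta_l\Big)^2=O(kN).$$

So the off-diagonal terms contribute $O(\sqrt{k/N})=o(1)$ to $F$. ∎

### E. Lower Bounds in Theorem 6.1

By (4) and (13), it suffices to bound $F$. If $\limsup F\le1/v$ for each $Q'<Q$, then the risk is at least $(1-o(1))\Pi(v/n)$.

*No constraints.* Take $v<\sigma^2$, the direction of Lemma B.2, part 2, and intervals of length one. Jensen's inequality and (14) give $F\le\mathbb E_0(br)^2+o(1)\le1/v+o(1)$. Letting $v\uparrow\sigma^2$ proves the lower bound $(1-o(1))\Pi(\sigma^2/n)$ for all budgets. This completes Theorem 6.1, part 2, and Theorem 6.2, part 1. It also settles Theorem 6.1, part 1, when $\varepsilon^{\rm u}(R)=0$.

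*The information budget.* Cut every $k$th link. For one of the $k$ offsets, $T$ has expected length at most $n(R+c_n/k)$. The code of each word in $T$ is determined by $(\boldsymbol X,U)$ and the earlier words in $T$. The conditional entropy of $T$ is thus at most its expected length.

For a set $S$ of sensors, write $I_S=I(Y_S;T|\theta,\boldsymbol X,U)$. Conditional independence of the measurements gives

$$\sum_iI_{\{i\}}\le\sum_BI_B\le n(R+c_n/k).\tag{16}$$

*Change of measure.* Let $S$ have bounded size. A superscript 0 refers to the experiment in which the samples in $S$ are drawn from $P_0$ and everything else is unchanged. The likelihood ratio between the two experiments is $1+o(1)$ uniformly. Hence, uniformly for $i\in S$,

$$\xi_i=\mathbb E^0[r(X_i,Y_i)|\mathcal T]+o(1),\qquad I_S^0\le(1+o(1))I_S.\tag{17}$$

For the second relation, the channel from $Y_S$ to $T$ given $(\theta,\boldsymbol X,U)$ is the same in both experiments. Bound $I^0_S$ by its average divergence from the original output law, and change measure in this nonnegative average.

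*Part 1.* Let $\varepsilon=\varepsilon^{\rm u}(R)>0$, so that $R^{\rm u}(\varepsilon)=R$. Take $v<\sigma^2+\varepsilon$ and the direction of Lemma B.2, part 1. Choose $k$ with $c_n/k\to0$ and $k/N\to0$. Apply that lemma in the modified experiment with $S=\{i\}$ and $M=(\theta,\boldsymbol X,U,T)$. There, $I(Y_i;M|X_i)=I^0_{\{i\}}$. Equations (14), (16), and (17) give $\limsup F\le1/v$. Let $v\uparrow\sigma^2+\varepsilon$.

*Part 3.* Rescale so that $\sigma=1$. Put $\Delta=2^{-2R}$, so that $1+\varepsilon^{\rm u}(R)=1/(1-\Delta)$. Take $b=1$ and $r$ within $\gamma\le1$ of $Z$ in $L^2$. Fix $k\ge3$, and use the modified experiment for an interval $B$ of length $k$.

By the product property, the law $\nu$ of $Z_B$ given $\mathcal T$ is a standard Gaussian law conditioned on a set of some probability $p$. Thus $I_B^0=\mathbb E^0\log(1/p)$. Let $m$ be the mean of $\nu$, and let $\mu=\mathcal N(m,\Delta\,\mathrm{Id})$. Define

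$$\Psi(z)=\ln\frac1p-\frac{|z|^2}2+\frac{|z-m|^2}{2\Delta}+\frac k2\ln\Delta .$$

On the conditioning set, $d\nu/d\mu=e^\Psi$.

Under $\mu$, the variable $\Psi$ is a constant plus $(1-\Delta)/2$ times a noncentral $\chi^2_k$ variable. The latter has an independent central $\chi^2_{k-1}$ summand. So the density of $\Psi$ is at most $C_R/\sqrt k$, where $C_R$ depends only on $R$. It follows that $\nu(\Psi\le y)\le C_Re^y/\sqrt k$ for all $y$. Integrating this tail bound gives

$$\int\Psi\,d\nu\ge\tfrac12\ln k-\ln C_R-1 .$$

Average over $\mathcal T$, and use $\mathbb E^0|Z_B-m|^2=k-\mathbb E^0|m|^2$. This yields

$$\mathbb E^0|m|^2\le k(1-\Delta)+2\Delta\Big((I_B^0-kR)\ln2-\tfrac12\ln k+\ln C_R+1\Big).$$

The two incomplete intervals at the ends are negligible. By (14), (16), and (17),

$$\limsup F\le1-\Delta+\frac{2\Delta}k\Big(c\ln2-\tfrac12\ln k+\ln C_R+1\Big)+3\gamma .$$

Choose $k$ large and then $\gamma$ small. The right side is then strictly below $1-\Delta$, and it does not depend on $v$ or $Q'$. We may therefore take some $v>1/(1-\Delta)$, which proves part 3. ∎

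### F. Lower Bound in Theorem 6.2

Rescale so that $\sigma=1$, and put $\Lambda=1/\rho_n$. Suppose that, along a subsequence, protocols within the budgets have risk at most $(1+o(1))\Pi(1/n)$. We show that $\liminf c_n/c_n^*\ge1$ along that subsequence.

Fix an integer $q>40$ and $\gamma\in(0,1)$. Then fix a sufficiently small $\alpha>0$. Use $v=1$ and a direction with $b=1$ and $\mathbb E_0r^2\le1+\alpha$. If $Q'$ is close enough to $Q$, then (13) forces

$$F\ge1-\alpha\quad\text{for every partition and all large }n.\tag{18}$$

Let $\mathcal J'=\{j:\ell_j\ge\gamma\}$ and $N'=|\mathcal J'|\sim(1-\gamma)^{d/\beta}N$. For an interval $B$, put

$$S_B=\Big(\sum_{i\in B}\varphi_j(X_i)\zeta_i\Big)_{j\in\mathcal J'} .$$

A word *leaves* $B$ if a sensor in $B$ sends it to the FC or to a sensor outside $B$. Let $\mathcal G_B^z$ be generated by $(\theta,\boldsymbol X,U)$, the measurements outside $B$, and the words leaving $B$ before slot $z$. Let $\mathcal G_B$ be this field at the end of the protocol.

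By induction on slots, $\mathcal G_B^z$ determines all earlier words sent by sensors outside $B$. Consequently,

$$B'\subset B\ \Longrightarrow\ \mathcal G_B^z\subset\mathcal G_{B'}^z.\tag{19}$$

For the same reason, $\mathcal T\subset\mathcal G_B$ for any partition containing $B$.

Define scales $m_s=q^s\lceil N\log\Lambda\rceil$. Let $s_*$ be the largest $s$ with $m_s\le N\Lambda$. Then $s_*\sim\log\Lambda/\log q$ and $m_{s_*}=o(n)$. For an interval $B$ of length $m=m_s$, where $1\le s\le s_*$, obtain its core $B^\circ$ by deleting $m_{s-1}$ sensors at each end. Put

$$\mathcal I(B)=I(Y_{B^\circ};\mathcal G_B|\theta,\boldsymbol X,U).$$

We bound the sum of these quantities from below and from above.

*Step 1: the sums $S_B$ can be estimated from outside $B$.* Replacing $\xi_i$ by $\zeta_i$ in the definition of $F$ gives $\mathbb E\zeta_1^2\le1+2\alpha$. By (18), Parseval, and the orthogonality of conditional expectation, every partition satisfies

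$$\sum_B\mathbb E\big|S_B-\mathbb E[S_B|\mathcal G_B]\big|^2\le3\alpha nN/\gamma^2 .$$

Sum this over the $m$ ways of cutting every $m$th link. Each of the $n-m+1$ intervals of length $m$ occurs once. If $\alpha$ is small enough, the average over these intervals satisfies

$$\operatorname*{avg}_B\ \mathbb E\big|S_B-\mathbb E[S_B|\mathcal G_B]\big|^2\le mN'/q.\tag{20}$$

Also, $\mathbb E|S_B-S_{B^\circ}|^2\le4mN'/q$.

*Step 2: $S_{B^\circ}$ is close to a Gaussian vector.* Use $n_c\asymp N\sqrt{\log\Lambda}$ cells, so that $n_c=o(m)$. By (9), replacing $\varphi_j$ by $\bar\varphi_j$ changes $S_{B^\circ}$ by $o(mN)$ in mean square. The resulting vector is a linear combination of the cell sums of the $\zeta_i$. Its coefficient vectors have squared norm at most $N'$.

Given $(\theta,\boldsymbol X)$, the cell sums are independent. Each is a sum of independent, centered, uniformly bounded variables. If such a sum has variance $V$, then for every $\delta>0$ it can be coupled with $\mathcal N(0,V)$ with mean square error at most $\delta V+O_\delta(1)$. This follows from the central limit theorem, because weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance.

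Rescale each Gaussian to variance $\bar V=\mathbb E[V|\theta]$. Given $\theta$, this costs at most $\operatorname{Var}(V|\theta)/\bar V=O(1)$ in mean square. Cauchy–Schwarz gives $\mathbb E_0[r^2|X]\ge1$, so $\bar V\ge(1-o(1))|B^\circ|/n_c$.

Perform these couplings independently across cells. Their errors are conditionally independent and centered. We obtain a vector $G$, generated from $(\theta,\boldsymbol X,Y_{B^\circ})$ and fresh randomness, with

$$\mathbb E|S_{B^\circ}-G|^2=o(mN)$$

uniformly over intervals and scales. Given $(\theta,\boldsymbol X,U)$, it is Gaussian. By (9), its covariance is at least $(m/4)\,\mathrm{Id}$.

*Step 3: every scale carries information.* Data processing and the maximum-entropy property of the Gaussian give

$$\mathcal I(B)\ge I(G;\mathcal G_B|\theta,\boldsymbol X,U)\ge\frac{N'}2\log\frac{mN'/4}{\mathbb E|G-\mathbb E[S_B|\mathcal G_B]|^2}.$$

By Steps 1 and 2, the average of the denominator is at most $10mN'/q$. Jensen's inequality yields

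$$\sum_{s=1}^{s_*}\ \sum_{|B|=m_s}\mathcal I(B)\ge(1-o(1))\,n\,s_*\frac{N'}2\log\frac q{40}.\tag{21}$$

*Step 4: an intersensor word is charged only once over all scales.* Let $M_z$ be the word in slot $z$. The measurements outside $B$ are conditionally independent of $Y_{B^\circ}$. The chain rule therefore gives

$$\mathcal I(B)=\sum_{z:\ M_z\text{ leaves }B}I(Y_{B^\circ};M_z|\mathcal G_B^z).$$

For each word in this sum, $\mathcal G_B^z$ determines the code. Hence $H(M_z|\mathcal G_B^z)\le\mathbb E\,\mathrm{length}(M_z)$.

An uplink word leaves at most $m_s$ intervals at scale $s$. So uplink words contribute at most $n\rho_n\sum_sm_s\le2nN$ to the left side of (21).

A word from sensor $i$ to sensor $i+1$ leaves only the intervals $B_s=(i-m_s,i]$ that fit in the path. The interval $B_{s-1}$ is disjoint from $B_s^\circ$. By (19), $\mathcal G^z_{B_{s-1}}$ therefore contains both $\mathcal G^z_{B_s}$ and $Y_{B_s^\circ}$. It follows that

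$$I(Y_{B_s^\circ};M_z|\mathcal G^z_{B_s})\le H(M_z|\mathcal G^z_{B_s})-H(M_z|\mathcal G^z_{B_{s-1}}).$$

The sum over $s$ telescopes and is at most $\mathbb E\,\mathrm{length}(M_z)$. Words sent in the other direction are handled symmetrically. The left side of (21) is thus at most $nc_n+2nN$.

Combining the two bounds,

$$\liminf\frac{c_n}{c_n^*}\ge(1-\gamma)^{d/\beta}\Big(\frac{Q'}Q\Big)^{\frac d{2\beta+d}}\ \frac{\log(q/40)}{\log q}.$$

Let $Q'\uparrow Q$, and then let $\gamma\to0$ and $q\to\infty$. The right side tends to one, which proves part 2 of Theorem 6.2. ∎

## References

[1] A. L. Fernandes, M. Raginsky, and T. P. Coleman, "A low-complexity universal scheme for rate-constrained distributed regression using a wireless sensor network," *IEEE Trans. Signal Process.*, 2009.

[2] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, 1985.

[3] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, 1992.

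[4] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," arXiv:1803.01302.

[5] B. Szabó and H. van Zanten, "Adaptive distributed methods under communication constraints," arXiv:1804.00864.

[6] T. T. Cai and H. Wei, "Distributed nonparametric function estimation: Optimal rate of convergence and cost of adaptation," arXiv:2107.00179.

[7] A. Zaman and B. Szabó, "Distributed nonparametric estimation under communication constraints," arXiv:2204.10373.

[8] D. Yuan, T. Guo, and Z. Huang, "Distributed nonparametric estimation: From sparse to dense samples per terminal," arXiv:2501.07879.

[9] Y. Zhu and J. Lafferty, "Quantized nonparametric estimation over Sobolev ellipsoids," arXiv:1503.07368.

[10] T. Jiang, M. Gao, and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," arXiv:2609.27860.

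[11] M. S. Derpich, J. Østergaard, and G. C. Goodwin, "The quadratic Gaussian rate-distortion function for source uncorrelated distortions," *Proc. Data Compression Conf.*, 2008.

[12] J. Z. Sun and V. K. Goyal, "Intersensor collaboration in distributed quantization networks," *IEEE Trans. Commun.*, 2013.

[13] M. Quan and Z. Lin, "Optimal one-pass nonparametric estimation under memory constraint," arXiv:2208.08668.

[14] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," *IEEE Trans. Inf. Theory*, 2017.

[15] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *Proc. FOCS*, 2020.

[16] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," *Proc. STOC*, 2024.

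[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018; arXiv:1701.02827.

[18] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, 1980.

[19] S. Efromovich, *Nonparametric Curve Estimation*. Springer, 1999.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[21] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[22] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[23] P. Tiwari, "Lower bounds on communication complexity in distributed computer networks," *J. ACM*, 1987.

[24] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," arXiv:2401.16707.

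[25] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053.

[26] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, 1975.
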